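\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\MMD}{MMD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\title{Universality of Boson-Sampling Generative Models\\ with an Optimal Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boson Sampling Born Machine becomes a universal generative model when it is enlarged and followed by a fixed readout map. Kurkin et al.\ constructed towers of such models that grow in expressivity, inherit the hardness of boson sampling, and become universal on $n$ bits once they have at least $2^n$ modes. We determine how many modes are needed. With $k\ne3$ photons, the minimum lies between $\lceil(2^n-1)/k\rceil+1$ and $\lceil(2^n-1)/k\rceil+k$. In the dilute regime this is $(1+o(1))2^n/k$, twice the bound given by counting parameters. We then construct towers that attain this threshold up to a constant factor and do not rely on postselection. They are exactly universal with as few as $O(2^{n/2})$ modes, which is optimal. Their readout maps are explicit, their expressivity increases strictly at each level, and their polynomial-size levels inherit sampling hardness. Finally, the maximum mean discrepancy of the distribution after the readout, and its gradient, can be estimated classically without bias, so no surrogate loss is needed.
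\end{abstract}

\section{Introduction}

Some quantum generative models can be trained on a classical computer even though sampling from them appears to require a quantum one. This approach was developed at scale for instantaneous quantum polynomial-time circuits \cite{RAB}, which become universal when hidden qubits are added \cite{KSP}. It has since been carried over to Fock-state and Gaussian boson sampling \cite{KCK,Gottlieb,Kolarovszki}, and to outcomes with several photons per mode \cite{Rubio}.

For the Boson Sampling Born Machine (BSBM), universality was established by Kurkin, Chabaud, Kolarovszki, Bak\'o, Zimbor\'as and Dunjko \cite{KCK}. They compose a boson sampler with a fixed readout map into $\{0,1\}^n$, and they build towers of such models that are monotone in expressivity, universal at the top, and hard to simulate. They call this the MUH property \cite[Theorem~2 and Lemma~3]{KCK}. Their result has three limitations. Universality comes from a single photon spread over $2^n$ modes, so the other photons contribute nothing to it. Strict growth in expressivity is proved for a non-constructive choice of readout. Training uses a surrogate loss, computed before the readout. To our knowledge, later work on these models \cite{Rubio,KMD} has not lowered the figure of $2^n$ modes.

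Here we ask how much multiphoton interference can save. We show that $k$ photons save a factor of $k$, and no more.
\begin{itemize}
\item In the model of \cite{KCK}, we determine the least number of modes needed for universality up to an additive $k-1$, for every $k\neq3$ (Theorem~\ref{thm:threshold}).
\item We construct MUH towers that are exactly universal with $O(2^{\gamma n})$ photons and an optimal $O(2^{(1-\gamma)n})$ modes, for any $0<\gamma\le1/2$ (Theorem~\ref{thm:tower}). They are explicit and strictly increasing, and they can be trained on the distribution that is deployed.
\end{itemize}

The closest optical results concern heralded states. Arbitrary two-photon states can be prepared from sufficiently many single photons \cite{Gliniasty}, which already places quadratically many free amplitudes in a set of modes. That preparation is conditioned on a prescribed herald pattern. A BSBM must return an output for every collision-free outcome, so we have to control the probability of failure and also what is returned on failure. Our sharpest construction uses the suppression of coincidences known as the generalized Hong--Ou--Mandel effect \cite{HOM,LimBeige}. Our lower bound is an elementary form of the dimension bound for logarithmic limit sets \cite{Bergman,BieriGroves}.

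Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:training} identifies a class of readouts that allow classical training. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We recall the output distribution of a boson sampler and the definitions of \cite{KCK}.

\subsection{Linear optics and collisions}

An interferometer $U\in\mathcal U(m)$ acts on the input state $|\psi_{\rm in}\rangle=|1^k0^{m-k}\rangle$. Only the $m\times k$ isometry $V$ formed by the first $k$ columns of $U$ matters, and every isometry occurs. Let $\Phi_m^k$ be the set of occupation vectors of $k$ photons in $m$ modes, and let $\Omega_m^k=\Phi_m^k\cap\{0,1\}^m$ be the collision-free ones. The outcome $s\in\Phi_m^k$ has probability
\begin{equation}
P_U(s)=\frac{|\Per V_s|^2}{s_1!\cdots s_m!},
\end{equation}
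where $V_s$ contains $s_j$ copies of the $j$th row $V_j$ of $V$ \cite{AA}.

We write $\eta(U)=1-P_U(\Omega_m^k)$ for the collision probability. For a row vector $y$, put $\rho(y)=\sum_{i\ne i'}|y_i|^2|y_{i'}|^2$, with the sum over ordered pairs. In terms of the input annihilation operators, $\E[s_j(s_j-1)]=\|(\sum_iV_{ji}\hat a_i)^2|\psi_{\rm in}\rangle\|^2=2\rho(V_j)$. Hence
\begin{equation}\label{eq:collision}
\eta(U)\le\sum_{j=1}^m\rho(V_j).
\end{equation}

\subsection{Extended Boson Sampling Born Machines}

\begin{definition}[Extended BSBM]
An extended BSBM (EBSBM) consists of numbers $m\ge k\ge1$ and a fixed readout map $f:\Phi_m^k\to\{0,1\}^n$. Its output distribution $q^\star_U$ is the law of $f(s)$, in one of two conventions.
\begin{itemize}
\item In the \emph{postselected} convention, $s$ is drawn from $P_U$ conditioned on $\Omega_m^k$, and $U$ ranges over the unitaries with $\eta(U)<1$.
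\item In the \emph{unconditioned} convention, $s$ is drawn from $P_U$, and $U$ is arbitrary.
\end{itemize}
The model is \emph{universal} if $\mathcal Q^\star=\{q^\star_U\}_U$ is dense, in total variation, among the distributions on $\{0,1\}^n$. It is \emph{exactly universal} if $\mathcal Q^\star$ contains all of them.
\end{definition}

The postselected convention is that of \cite{KCK}, with the normalization made explicit. The unconditioned one is used in \cite{Rubio}. For a given $U$, the two differ by at most $\eta(U)$ in total variation.

\begin{definition}[MUH property \cite{KCK}]
A tower $\mathcal Q_1^\star,\dots,\mathcal Q_J^\star$ of EBSBMs on $n$ bits has the MUH property if:
\begin{enumerate}
\item[P1.] \textbf{Monotonicity.} $\mathcal Q^\star_j\subseteq\mathcal Q^\star_{j+1}$ for all $j<J$.
\item[P2.] \textbf{Universality.} $\mathcal Q_J^\star$ is universal.
\item[P3.] \textbf{Hardness.} Worst-case boson sampling reduces to sampling from the levels of polynomial size.
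\end{enumerate}
\end{definition}

Our models are assembled from \emph{blocks}, each with its own modes and photons. A \emph{product setting} is a unitary that routes each block's photons to it and then acts on the blocks separately. In a product setting the blocks are independent in both conventions, because the absence of collisions is a product event. A block is \emph{idle} if its interferometer is the identity.

A \emph{register} with $\ell$ values is a block with one photon and $\ell$ modes. Its value is the position of the photon, and a product setting can give this value any distribution. A readout must also be defined for settings that mix the blocks. We therefore agree that a readout halts with output $0^n$ if it reads a register that does not hold exactly one photon.

\section{Classical training through the readout map}\label{sec:training}

Consider a stationary kernel $K(x,y)=\E_{\alpha\sim\mu}(-1)^{\alpha\cdot(x+y)}$ on $\{0,1\}^n$ whose spectral measure $\mu$ can be sampled efficiently. The squared maximum mean discrepancy (MMD) is \cite{RAB,KSP}
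\begin{equation}\label{eq:mmd}
\MMD^2(p,q)=\E_{\alpha\sim\mu}\bigl(\hat p(\alpha)-\hat q(\alpha)\bigr)^2,
\qquad \hat p(\alpha)=\E_{x\sim p}(-1)^{\alpha\cdot x}.
\end{equation}
To train an EBSBM on this loss we need the expectation of $(-1)^{\alpha\cdot f(s)}$. For a nonlinear readout this is not a parity of $s$, which is why a surrogate is used in \cite{KCK}. The following condition is sufficient.

\begin{definition}[Tractable readout]
A function on $\Phi_m^k$ is \emph{elementary} if it is the product of a parity $(-1)^{\beta\cdot s}$ and of indicators of the form $\mathbf 1[\sum_{j\in S}s_j=c]$, with $S\subseteq[m]$ and $0\le c\le k$. A family of readouts is \emph{tractable} if, given $\alpha$, one can write $(-1)^{\alpha\cdot f(s)}$ as a sum of elementary functions with coefficients $\pm1$ in time $\mathrm{poly}(n,m)$.
\end{definition}

Products of elementary functions are elementary. We assume a parametrization $U_\theta$ for which $U_\theta$ and its partial derivatives are efficiently computable, and the derivatives have operator norm at most $1$. Meshes of beam splitters and phase shifters have this property.

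\begin{theorem}[Estimation of the deployed loss]\label{thm:training}
Let $f$ be tractable and use the unconditioned convention. Given samples from $p$, both $\MMD^2(p,q^\star_{U_\theta})$ and its partial derivatives have unbiased classical estimators that achieve error $\varepsilon$ with probability $1-\delta$ in time $\mathrm{poly}(n,m)\,\varepsilon^{-2}\log(2/\delta)$, for every $\theta$.
\end{theorem}

The ingredients are known. Phase-shifter expectations are estimated as in \cite{Gurvits,KCK,Rubio}, and indicators of photon counts as in \cite{Seron}. The new part, in Section~\ref{sec:main}, is a universal model of optimal size whose readout is tractable.

\begin{proof}
Let $\omega=e^{2\pi i/(k+1)}$. The indicator $\mathbf 1[\sum_{S}s_j=c]$ is the average of $\omega^{u(\sum_Ss_j-c)}$ over $u\in\{0,\dots,k\}$. Suppose the expansion of $(-1)^{\alpha\cdot f(s)}$ has $R$ terms. Choosing a random term and random values of $u$ gives
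\[
(-1)^{\alpha\cdot f(s)}=R\,\E_{\zeta,\phi}\bigl[\zeta e^{i\phi\cdot s}\bigr],\qquad|\zeta|=1,\quad\phi\in\R^m.
\]
We have $\E_{s\sim P_U}e^{i\phi\cdot s}=\Per W$ for $W=V^\dagger\operatorname{diag}(e^{i\phi_j})V$. For every $k\times k$ matrix $W$, the polynomial $g_\xi(W)=\prod_i\xi_i(W\xi)_i$ has mean $\Per W$ over uniform $\xi\in\{\pm1\}^k$, and $|g_\xi(W)|\le\|W\|^k$ \cite{Gurvits,AA}. So $X=R\operatorname{Re}(\zeta g_\xi(W))$ has mean $\hat q^\star_{U_\theta}(\alpha)$, and $|X|\le R$.

The randomness takes finitely many values and does not depend on $\theta$, so differentiation commutes with the mean. Since $\|W\|\le1$ and $\|\partial W\|\le2$, Cauchy's estimate for $z\mapsto g_\xi(W+z\,\partial W)$ on the circle $|z|=1/(2k)$ gives $|\partial X|\le2ekR$.

Now draw $\alpha\sim\mu$, two independent copies $X,X'$ for this $\alpha$, and independent $x,x'\sim p$. The product $(X-(-1)^{\alpha\cdot x})(X'-(-1)^{\alpha\cdot x'})$ has mean \eqref{eq:mmd}. It and its derivatives are polynomially bounded, so Hoeffding's inequality finishes the proof.
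\end{proof}

\begin{remark}[Postselection]
Like the estimator of \cite{KCK}, this one does not condition on the absence of collisions. The losses in the two conventions differ by at most $8\eta(U)$, and \eqref{eq:collision} is an efficiently computable bound on $\eta(U)$.
\end{remark}

\section{Extended model: optimal universality, expressivity and hardness}\label{sec:main}

\subsection{Main results}

\begin{theorem}[Mode threshold for universality]\label{thm:threshold}
Consider EBSBMs on $n$ bits with $k$ photons and $m$ modes.
\begin{enumerate}[label=(\roman*)]
\item In either convention and for any readout, universality requires $k(m-1)\ge2^n-1$.
\item In the postselected convention, for every $k\ne3$ there is a universal model with
\[
m=\left\lceil\frac{2^n-1}{k}\right\rceil+k.
\]
\item In the postselected convention, for every $k\ge8$ there is an exactly universal model with
\[
m\le\left\lceil\frac{2^n-1}{k-4}\right\rceil+k+3\cdot2^{\lceil n/3\rceil}.
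\]
\end{enumerate}
\end{theorem}

For $k\neq3$ and $k=o(2^{n/2})$, the threshold is thus $(1+o(1))2^n/k$. If also $k\to\infty$, the same holds for exact universality. Under a diluteness constraint $k^2\le\delta m$ with $\delta$ fixed, optimizing over $k$ gives $(1+o(1))\delta^{-1/3}2^{2n/3}$ modes. Without any constraint, (i) and $k\le m$ give $m\ge2^{n/2}$.

The models in (ii) and (iii) postselect on an unlikely event. The next theorem removes this drawback at the cost of a constant factor, and it adds the other properties we want.

\begin{theorem}[MUH towers of optimal size]\label{thm:tower}
Fix $0<\gamma\le1/2$. For all sufficiently large $n$ there are integers $d_1<\dots<d_J=n$, with $d_1=\Theta(\log n)$ and constant gaps, and a tower of EBSBMs on $n$ bits with explicit readouts, whose level $j$ has
\begin{equation}\label{eq:size}
k_j\le8\cdot2^{\gamma d_j}\ \text{ photons},\qquad
2^{(1-\gamma)d_j}\le m_j\le2^{10}\cdot2^{(1-\gamma)d_j}\ \text{ modes}.
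\end{equation}
The following hold in both conventions.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Exact universality.} Level $j$ represents every distribution on $\{0,1\}^{d_j}\times\{0^{n-d_j}\}$ exactly, using a unitary with $\eta(U)\le2^{-d_j/4}$. In particular, level $J$ is exactly universal.
\item \textbf{Strict monotonicity.} $\mathcal Q^\star_j\subseteq\mathcal Q^\star_{j+1}$, and $\mathcal Q^\star_{j+1}$ is not contained in the closure of $\mathcal Q^\star_j$.
\item \textbf{Hardness.} Boson sampling with $k_0=\Theta(n/\log n)$ photons in $m_0=\Theta(n^3)$ modes reduces to sampling from level $j$, in time $\mathrm{poly}(m_j)$ and with no increase in total variation error. In the unconditioned convention, the reduction reports a collision by a flag.
\item \textbf{Classical training.} The readouts are computable in time $\mathrm{poly}(m_j)$ and are tractable.
\end{enumerate}
\end{theorem}

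The tower therefore has the MUH property, and Theorem~\ref{thm:training} applies at every level. By Theorem~\ref{thm:threshold}(i), every level has the least number of modes compatible with (a) and with its photon number, up to an absolute constant. The choice $\gamma=1/2$ gives $O(2^{n/2})$ modes at the top. For $\gamma<1/3$, all levels are in the dilute regime $k_j^2=o(m_j)$.

\subsection{Lower bounds for arbitrary readout maps}

An isometry has about $2mk$ real parameters, so parameter counting gives only $2mk\ge2^n-1$. We gain a factor of two by using targets whose probabilities have very different orders of magnitude. The amplitudes are polynomials in $mk$ complex variables, and any algebraic relation among them restricts their orders of magnitude, whatever their phases.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $N=2^n$ and identify $\{0,1\}^n$ with $\{0,\dots,N-1\}$. Suppose that the model is universal and $N-1>k(m-1)$. Comparing degrees in $D$, we can fix $D$ with
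\[
\binom{D+N-1}{N-1}>\binom{D+m-1}{m-1}^k.
\]
Each polynomial $\Per V_s$ is linear in every column of $V$. A product of $D$ of them is homogeneous of degree $D$ in every column, and such polynomials form a space whose dimension is the right-hand side. So for every tuple of outcomes $\sigma=(s_0,\dots,s_{N-1})$ there is a nonzero homogeneous polynomial $R_\sigma$ of degree $D$ with
\begin{equation}\label{eq:relation}
R_\sigma(\Per V_{s_0},\dots,\Per V_{s_{N-1}})=0\qquad\text{for all }V\in\mathbb C^{m\times k}.
\end{equation}

Put $w_x=(D+1)^x$. For $0<t<1$ consider the target $p_t(x)\propto t^{2w_x}$. By universality, some isometry $V(t)$ reproduces each $p_t(x)$ within a factor of two. Let $s_x$ be a most likely outcome in $f^{-1}(x)$, in the convention under consideration. It carries at least a $1/|\Phi_m^k|$ fraction of the probability of $x$. Hence, for some $\lambda_t>0$,
\[
|\Per V(t)_{s_x}|=\lambda_t\,\Theta(t^{w_x})\qquad\text{for all }x,
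\]
with implied constants independent of $t$. Along some sequence $t\to0$ the tuple $\sigma=(s_x)_x$ is constant. The monomial with exponent vector $e$ in \eqref{eq:relation} then has modulus $\lambda_t^D\,\Theta(t^{e\cdot w})$. The numbers $e\cdot w$ are distinct, since $0\le e_x\le D$. So one term of $R_\sigma$ eventually exceeds the sum of all the others in modulus, which contradicts \eqref{eq:relation}.
\end{proof}

The targets in this proof are extreme. A standard count of sign patterns shows that a constant error can save at most a factor $O(n)$ in $mk$.

\begin{proposition}[Constant error]\label{prop:approx}
Let $\varepsilon<1/4$. If an EBSBM, in either convention, comes within total variation distance $\varepsilon$ of every distribution on $\{0,1\}^n$, then
\[
mk\ge\frac{(1-h_2(2\varepsilon))\,2^n}{4(n+4)},
\]
where $h_2$ is the binary entropy.
\end{proposition}

\begin{proof}
We use Warren's bound \cite{Warren} in the form given in \cite{GJ}: $\ell$ real polynomials of degree at most $D$ in $v\le\ell$ variables realize at most $(8eD\ell/v)^v$ sign vectors in $\{-1,0,1\}^\ell$. Take $\ell=2^{n-1}$ and $v=2mk$. The claim is immediate if $v>\ell$. Otherwise, consider $q^\star_U(y,1)-q^\star_U(y,0)$ for $y\in\{0,1\}^{n-1}$. Up to a positive normalization, these are polynomials of degree at most $2k$ in the real and imaginary parts of $V$. They realize at most $2^{2mk(n+4)}$ sign vectors.

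Suppose $q_U^\star$ is $\varepsilon$-close to the uniform distribution on the graph of $g:\{0,1\}^{n-1}\to\{0,1\}$. Each $y$ with $q^\star_U(y,g(y))\le q^\star_U(y,1-g(y))$ contributes at least $1/\ell$ to the $\ell_1$ distance, so there are at most $2\varepsilon\ell$ such $y$. One sign vector therefore serves at most $2^{h_2(2\varepsilon)\ell}$ of the $2^\ell$ functions $g$. This gives $2mk(n+4)\ge(1-h_2(2\varepsilon))\ell$.
\end{proof}

\begin{remark}[Some collisions are necessary]
If $\eta(U)=0$, then $\rho(V_j)=0$ for all $j$, so the columns of $V$ have disjoint supports. For each of the finitely many ways to divide the modes among the photons, $P_U$ then depends polynomially on $m-k$ real parameters. Universality with such unitaries alone requires $m\ge2^n$. So the collision probability in Theorem~\ref{thm:tower}(a) cannot be made zero.
\end{remark}

\subsection{Construction by particle--hole modules}

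An \emph{$(a,b)$-module} is a block with $a$ photons, $a$ \emph{home} modes and $b$ \emph{outer} modes. In its \emph{pair outcome} $(i,j)$, home mode $i$ is empty, every other home mode holds one photon, and the remaining photon is in outer mode $j$. There are $ab$ pair outcomes in only $a+b$ modes.

We want to prescribe all $ab$ amplitudes while keeping their total probability bounded below. The obstacle is that the columns of $V$ must be orthogonal, and correcting them changes the permanents. We make the correction triangular, so that its effect can be computed and undone exactly.

\begin{lemma}[Programming a module]\label{lem:module}
Let $b\ge32$, and let $r$ be a distribution on $[a]\times[b]$ with
\begin{equation}\label{eq:spread}
\sum_j\sum_{i\ne i'}r(i,j)\,r(i',j)\le\frac1b.
\end{equation}
There is a setting of the $(a,b)$-module with collision probability at most $1/b$ in which every pair outcome $(i,j)$ has unconditioned probability $\sigma\,r(i,j)$, for a common $\sigma\ge1/6$.
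\end{lemma}

\begin{proof}
Write $\up(\cdot)$ for the strictly upper triangular part of a matrix. Let $Z\in\R^{b\times a}$ have entries $Z_{ji}=\pm\frac12\sqrt{r(i,j)}$, and put $G=Z^\T Z$ and $g=\|\up G\|_F$. Then $\|G\|\le\|Z\|_F^2=1/4$, and $\sum_j\rho(Z_j)\le1/(16b)$ by \eqref{eq:spread}. For independent uniform signs, $\E g^2=\frac12\sum_j\rho(Z_j)$. Fix signs with $g^2\le1/(32b)$, so that $g\le1/32$.

\emph{Orthogonality.} For a strictly upper triangular $X\in\R^{a\times a}$, put
\[
S(X)=X^\T X+(I-X)^\T G(I-X).
\]
On the ball $\|X\|_F\le2g\le1/16$, the map $S$ is Lipschitz in the Frobenius norm with constant $2\cdot\frac14+2\cdot\frac54\cdot\frac1{16}=\frac{21}{32}$. A symmetric matrix $A$ satisfies $\|\up A\|_F\le\|A\|_F/\sqrt2$, so $X\mapsto-\up S(X)$ has Lipschitz constant at most $1/2$. Its value at $0$ has norm $g$. It therefore maps the ball into itself and has a fixed point $X$ there. Define
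\begin{equation}
V=\begin{pmatrix}I+X\\ Z(I-X)\end{pmatrix}D,
\end{equation}
where the upper rows are the home modes and the positive diagonal matrix $D$ normalizes the columns. Before normalization the Gram matrix is $I+X+X^\T+S(X)$, which is diagonal because $X=-\up S(X)$. So $V$ is an isometry.

\emph{Amplitudes.} Replace row $i$ of $I+X$ by a row vector $y$, and expand the permanent over permutations. Since $X$ is strictly upper triangular, every cycle of nonzero weight that avoids $i$ is a fixed point of weight $1$. The cycle through $i$ takes one step $i\to l$ of weight $y_l$ and returns to $i$ along an increasing path, which is empty if $l=i$. The permanent is therefore
\[
\sum_ly_l\sum_{u\ge0}(X^u)_{li}=\bigl(y(I-X)^{-1}\bigr)_i.
\]
Taking $y=Z_j(I-X)$ shows that the pair outcome $(i,j)$ has amplitude $Z_{ji}\det D$. So $\sigma=\frac14\det D^2$. From $D_{ll}^{-2}=1+\|Xe_l\|^2+\|Z(I-X)e_l\|^2$ we obtain
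\[
\det D^2\ge\exp\bigl(-\|X\|_F^2-\|Z(I-X)\|_F^2\bigr)\ge1-\tfrac1{256}-\tfrac14\bigl(\tfrac{17}{16}\bigr)^2>\tfrac23.
\]

\emph{Collisions.} We apply \eqref{eq:collision}, and we may drop $D$ because $D_{ll}\le1$. Home row $i$ contributes at most $2\|X_i\|^2+\|X_i\|^4\le3\|X_i\|^2$. These terms sum to at most $12g^2$. For an outer row $y=Z_j(I-X)$, the number $\sqrt{\rho(y)}$ is the Frobenius norm of the off-diagonal part of $y^\T y$. Moreover
\[
\|y^\T y-Z_j^\T Z_j\|_F\le(2\|X\|+\|X\|^2)\|Z_j\|^2\le6g\|Z_j\|^2.
\]
Hence $\rho(y)\le2\rho(Z_j)+72g^2\|Z_j\|^4$. Since $\sum_j\|Z_j\|^4\le1/16$, the collision probability is at most $12g^2+\frac1{8b}+\frac92g^2<\frac1b$.
\end{proof}

Condition \eqref{eq:spread} can always be arranged by the usual pairwise independent hashing \cite{CW}.

\begin{lemma}[Spreading a distribution]\label{lem:hash}
Let $\mathcal I\subseteq\F_b$, and let $r$ be a distribution on $\mathcal I\times\F_b$. For some $h\in\F_b$, the distribution $r^h(i,j)=r(i,j+hi)$ satisfies \eqref{eq:spread}.
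\end{lemma}

\begin{proof}
For $i\ne i'$, the map $(h,j)\mapsto(j+hi,j+hi')$ is a bijection of $\F_b^2$. The average over $h$ of the left side of \eqref{eq:spread} is thus $b^{-1}\sum_{i\ne i'}r(\{i\}\times\F_b)\,r(\{i'\}\times\F_b)\le1/b$.
\end{proof}

A module fails with constant probability, and no number of repetitions makes it exact. However, one of the four subcubes given by the first two bits carries at least a quarter of the target's mass. We can therefore hand the failures to a sampler for that subcube, and subtract its contribution from the target in advance. That sampler needs half as many modes, so the total cost is a geometric series. The choice of subcube depends on the target. We store it in a register, which keeps the readout fixed.

\paragraph{The machine $\mathcal B(a,b)$.}
Let $a\ge2$ and $b\ge64a$ be powers of two, with $ab=2^d$. Put $L=\lceil\frac12\log_2a\rceil$, so that $a\le4^L\le2a$. For $0\le t<L$, put $a_t=a/2^t$ and $b_t=b/2^t$. Identify $\{0,1\}^{d-2t}$ with $\mathcal I_t\times\F_{b_t}$, where $\mathcal I_t$ consists of the first $a_t$ elements of $\F_{b_t}$. The machine has the following blocks:
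\begin{itemize}
\item an \emph{address} register with values in $\{0,1\}^{2L}$;
\item a \emph{final} register with values in $\{0,1\}^{d-2L}$;
\item for each stage $t<L$, twelve $(a_t,b_t)$-modules, a \emph{seed} register with values in $\F_{b_t}$, and a \emph{switch} register with values \textsf{run}, \textsf{next} and \textsf{exit}.
\end{itemize}
A module \emph{fires} if its outer modes hold exactly one photon in total. The readout reads the address $z$ and then goes through the stages $t=0,\dots,L-1$ as follows.
\begin{enumerate}
\item Read the switch. On \textsf{next}, proceed to stage $t+1$. On \textsf{exit}, jump to stage $L$.
\item On \textsf{run}, find the first module of the stage that fires. If there is none, proceed to stage $t+1$.
\item If that module shows a pair outcome $(i,j)$, read the seed $h$. Halt and output the first $2t$ bits of $z$, followed by $(i,j+hi)$. If it does not show a pair outcome, jump to stage $L$.
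\end{enumerate}
At stage $L$, the readout outputs $z$ followed by the value of the final register.

\begin{lemma}[An exactly universal machine]\label{lem:machine}
The machine $\mathcal B(a,b)$ has at most $26a$ photons and between $b$ and $28b$ modes. In each convention, it represents every distribution on $\{0,1\}^d$ exactly, with collision probability at most $17\sqrt a/b$. Its readout is tractable.
\end{lemma}

\begin{proof}
There are at most $2+2L+24a\le26a$ photons, and at most $2a+b+24a+26b+3L\le28b$ modes. The first seed register alone has $b$ modes.

\emph{Decomposing the target.} Given $p$, choose $z$ two bits at a time so that the subcubes $H_t$ of strings sharing their first $2t$ bits with $z$ satisfy $p(H_{t+1})\ge p(H_t)/4$. Let $p_t=p(\,\cdot\mid H_t)$. Pointwise, $p_{t+1}\le4p_t$ and $p_L\le4^{L-t}p_t$. For $t<L$, put $w_t=\frac12\,4^{t-L}$ and $u_t=\frac78-w_t>0$. Then
\begin{equation}\label{eq:decomposition}
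p_t=u_tr_t+\tfrac18\,p_{t+1}+w_t\,p_L
\end{equation}
for a probability distribution $r_t$ on $H_t\cong\mathcal I_t\times\F_{b_t}$.

\emph{Choosing the unitary.} We use a product setting. The address equals $z$ with certainty, and the final register is distributed so that stage $L$ outputs $p_L$. The seed of stage $t$ equals the value $h$ that Lemma~\ref{lem:hash} gives for $r_t$. The twelve modules of that stage are programmed for $r_t^h$ by Lemma~\ref{lem:module}.

Suppose the switch of stage $t$ shows \textsf{run}. Let $u$, $v$ and $w$ be the probabilities of halting, proceeding and jumping. Conditioned on halting, the output has law $r_t$. This holds in both conventions, since postselection multiplies the probabilities of all pair outcomes of a module by the same factor, which is at least $1$. Each module fires with probability at least $1/6$, so $v\le(5/6)^{12}<1/8$. A module that fires has $a_t-1$ photons in its home modes, so it shows a pair outcome unless there is a collision. Thus
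\[
w\le\frac{12}{b_t}\le\frac{3\cdot2^t}{16a}\le\frac{4^t}{4a}\le w_t.
\]
It follows that $u\ge u_t$. Put $\lambda=u_t/u\le1$, and give \textsf{run}, \textsf{next} and \textsf{exit} the probabilities
\[
\lambda,\qquad\tfrac18-\lambda v,\qquad w_t-\lambda w.
\]
These are nonnegative and sum to $1$. The stage now halts, proceeds and jumps with probabilities exactly $u_t$, $\frac18$ and $w_t$. By independence of the blocks, \eqref{eq:decomposition} and downward induction, the readout started at stage $t$ outputs $p_t$. In particular the machine outputs $p_0=p$. The collision probability is at most $\sum_{t<L}12/b_t\le12\cdot2^L/b\le17\sqrt a/b$.

\emph{Tractability.} Here $s$ is an arbitrary outcome. Call the sequence of answers that the readout obtains on $s$ a \emph{history}. A history $\tau$ determines the output $x_\tau$, and
\[
(-1)^{\alpha\cdot f(s)}=1+\sum_\tau\bigl((-1)^{\alpha\cdot x_\tau}-1\bigr)\,\mathbf 1[s\text{ has history }\tau].
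\]
Histories that halt at an invalid register have $x_\tau=0$ and can be omitted. Any other history is specified by the address, the number of stages passed, one of two ways of passing each of them, and one of $O(ab^2)$ endings. So there are $O(4^L\cdot L2^L\cdot ab^2)$ of them.

The indicator of a history is the product of the indicators of its answers. A register value, a firing and a given pair outcome each have an elementary indicator. The answer that a module does not fire is a difference of two elementary functions, and it occurs at most $12L$ times. The answer that a fired module shows no pair outcome needs at most $ab+1$ terms. It occurs at most once, because it causes a jump to stage $L$. Each history therefore expands into at most $2^{12L}(ab+1)$ signed elementary functions. Since $4^L\le2a$, the full expansion has size $b^{O(1)}$ and can be listed in polynomial time.
\end{proof}

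\subsection{Achieving strict monotonicity, universality and hardness}

A level of the tower consists of a hard boson sampler, several machines from Lemma~\ref{lem:machine}, and a register that selects one of them. Strictness then follows from the lower bound, because each level is too small to do what the next one does.

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Put $\nu=\lceil3\log_2n\rceil$, $m_0=2^\nu-1$ and $k_0=\lfloor n/\nu\rfloor$. The binary BCH code of length $m_0$ and designed distance $2k_0+1$ has a parity-check matrix $\Lambda$ with at most $\nu k_0\le n$ rows, and every vector of weight at most $k_0$ can be recovered from its syndrome in polynomial time \cite{MS}. Pad $\Lambda$ with zero rows so that it has $n$ rows. The \emph{base block} has $k_0$ photons, $m_0$ modes and the readout $s\mapsto\Lambda s\bmod2$.

Let $c=\max(14,\lceil1/\gamma\rceil)$ and $d_j=n-c(J-j)$, with $J$ maximal subject to $\gamma d_1\ge\nu$. Let $\mathcal B_j$ be the machine $\mathcal B(a,b)$ with $a=2^{\lfloor\gamma d_j\rfloor-3}$ and $b=2^{d_j}/a$. For large $n$ we have $a\ge2$, and $b\ge64a$ because $\gamma\le1/2$.

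Level $j$ consists of the base block, the machines $\mathcal B_1,\dots,\mathcal B_j$, and a \emph{selector} register with values $0,\dots,j$. If the selector shows $0$, the readout is that of the base block. If it shows $i\ge1$, the readout is that of $\mathcal B_i$, padded with zeros.

For $\mathcal B_j$ we have $a\le2^{\gamma d_j}/8$ and $8\cdot2^{(1-\gamma)d_j}\le b\le16\cdot2^{(1-\gamma)d_j}$. These bounds at least double from one level to the next. Each of $k_0+1$, $m_0$ and $j+1$ is at most $2^\nu\le2^{\gamma d_j}$. Summing gives $k_j\le(1+\frac{26}{4})2^{\gamma d_j}$ and $m_j\le(2+28\cdot32)2^{(1-\gamma)d_j}$, and \eqref{eq:size} follows.

(a) Set the selector to $j$, program $\mathcal B_j$ by Lemma~\ref{lem:machine}, and leave the other blocks idle. The collision probability is at most $17\sqrt a/b\le2^{(3\gamma/2-1)d_j}\le2^{-d_j/4}$.

(b) Take any unitary at level $j$, not necessarily a product setting. Extend it by leaving $\mathcal B_{j+1}$ idle and the new selector mode empty. The output distribution does not change, so $\mathcal Q^\star_j\subseteq\mathcal Q^\star_{j+1}$. Suppose the closure of $\mathcal Q_j^\star$ contained $\mathcal Q_{j+1}^\star$. By (a), keeping only the first $d_{j+1}$ output bits would make level $j$ universal on $d_{j+1}$ bits. This contradicts Theorem~\ref{thm:threshold}(i), since
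\[
k_j(m_j-1)+1\le k_jm_j\le2^{d_j+13}<2^{d_{j+1}}.
\]

(c) Given $U_0\in\mathcal U(m_0)$, apply it to the base block, set the selector to $0$, and leave the rest idle. The output is $\Lambda s\bmod2$, where $s$ is a sample of the boson sampler $U_0$. Syndrome decoding recovers $s\bmod2$. This vector equals $s$ if $s$ is collision-free, and it has weight less than $k_0$ otherwise. Decoding is a deterministic map, so it cannot increase total variation error.

(d) The readouts run in polynomial time by construction. Let $f^{(i)}$ be the readout of the $i$th selectable block. The readout $f$ of the level satisfies
\[
(-1)^{\alpha\cdot f(s)}=1+\sum_{i=0}^j\mathbf 1[\text{the selector shows }i]\,\bigl((-1)^{\alpha\cdot f^{(i)}(s)}-1\bigr).
\]
The function $(-1)^{\alpha\cdot f^{(0)}(s)}$ is a parity, and Lemma~\ref{lem:machine} expands the others.
\end{proof}

\subsection{Construction by suppressed coincidences}

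To reach the sharp constant we can afford only one module, so it must almost never fail. Weak coupling to the outer modes makes it unlikely that two photons leave. Ordinarily the outcome in which no photon leaves would then dominate. We suppress that outcome by mixing the home modes with a matrix of permanent zero. The remaining difficulty is to do so without losing control of any pair amplitude.

For a real $k\times k$ matrix $B$, let $C(B)_{il}$ be the permanent of $B$ with row $i$ and column $l$ deleted. We prove the following lemma in Appendix~\ref{app:dark}.

\begin{lemma}[Nondegenerate suppression]\label{lem:dark}
For $k=2$ and for every $k\ge4$, there are a real orthogonal $k\times k$ matrix $B$ and a real antisymmetric matrix $Y$ such that
\[
\Per B=0,\qquad\det C(B)\ne0,\qquad\frac{d}{dt}\Per(e^{tY}B)\Big|_{t=0}=1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii) and (iii)]
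For $k=1$, (ii) is the single-photon model of \cite{KCK}. For the other values of $k$, take a $(k,\ell)$-module with $\ell=\lceil(2^n-1)/k\rceil$. Call an outcome \emph{labelled} if it is a pair outcome or has one photon in each home mode. There are $k\ell+1\ge2^n$ labelled outcomes. Fix a readout that maps them onto $\{0,1\}^n$.

For small $t\in\R$ and $A\in\R^{\ell\times k}$, consider the isometry
\[
V(t,A)=\begin{pmatrix}e^{tY}B\,(I-A^\T A)^{1/2}\\ A\end{pmatrix}.
\]
Let $\Psi(t,A)\in\R^{1+k\ell}$ be its vector of labelled amplitudes. Expanding each pair amplitude along its outer row gives
\[
\Psi(t,A)=\bigl(t,\;A\,C(B)^\T\bigr)+O(t^2+\|A\|^2).
\]
So $\Psi$ is a local diffeomorphism at the origin. Let $r$ be any distribution on the labelled outcomes. For all small $\epsilon>0$, there is $(t,A)=O(\epsilon)$ with $\Psi(t,A)=\epsilon\sqrt r$, where the square root is taken entrywise. Every other collision-free outcome has at least two photons in outer modes, so its amplitude is $O(\epsilon^2)$. After postselection, the outcome is therefore labelled with probability $1-O(\epsilon^2)$, and conditioned on this it has law exactly $r$. Letting $\epsilon\to0$ proves (ii).

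For (iii), use this module with $k-4$ photons. Add a two-valued switch register, and three registers with $2^{\lceil n/3\rceil}$ values each, which together name a string $x^\ast\in\{0,1\}^n$. If the switch is on and the module's outcome is labelled, output the module's readout. Otherwise output $x^\ast$.

Given $p$, let $x^\ast$ be a most likely string, and write $p=(1-2^{-n})p'+2^{-n}\delta_{x^\ast}$ with $p'$ a distribution. Program the module for $p'$, with $\epsilon$ so small that a labelled outcome has postselected probability $u\ge1-2^{-n}$. Turn the switch on with probability $(1-2^{-n})/u$. The output is exactly $p$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

We have shown that the universality of boson-sampling generative models is governed by the product of the photon number and the mode number. The threshold is $mk\approx2^n$, and it can be reached up to a constant together with strict monotonicity, sampling hardness and classical estimation of the deployed loss. The gain is already present at polynomial size. For $\gamma=1/2$, a level with $m$ modes represents every distribution on a fixed set of $\Omega(m^2)$ strings.

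Several quantitative questions remain. We obtain the sharp constant only by postselecting on an unlikely event, and we do not know whether it can be reached when collisions are rare. When $k$ is unrestricted, Theorem~\ref{thm:threshold} places the minimum number of modes between $2^{n/2}$ and $(2+o(1))2^{n/2}$. The sharp construction does not cover $k=3$, for which we only have the two-photon model with one idle photon added. For constant error, Proposition~\ref{prop:approx} leaves a gap of order $n$ in the product $mk$.

Our training result concerns the estimation of losses and gradients. Its running time is a polynomial of high degree, which we have not optimized, and it says nothing about the convergence of gradient descent. Likewise, hardness is inherited in the worst case, as in \cite{KCK}. Whether a trained model can be imitated classically is a separate question, studied in \cite{KMD,Crognaletti}. Finally, it would be useful to know whether one fixed model with about $\sqrt M\,\mathrm{poly}(n)$ modes and rare collisions can represent every distribution supported on $M$ arbitrary strings.

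\appendix
\section{Interferometers with vanishing permanent}\label{app:dark}

This appendix proves Lemma~\ref{lem:dark}. Put $M(B)=C(B)B^\T$. Its $(i,j)$ entry is the permanent of $B$ with row $i$ replaced by row $j$, so its diagonal entries equal $\Per B$. We have
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\Per(e^{tY}B)\Big|_{t=0}=\sum_{i,j}Y_{ij}M(B)_{ij}.
\end{equation}
Hence a suitable antisymmetric $Y$ exists exactly when $M(B)$ is not symmetric. For orthogonal $B$, the matrix $C(B)$ is invertible exactly when $M(B)$ is.

For $k=2$, take $B=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, which has $M(B)=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $k\ge4$, call a real orthogonal $B$ \emph{good} if $\Per B=0$ and $M(B)$ is invertible, not symmetric and not antisymmetric. We construct good matrices by induction.

\paragraph{The case $k=4$.}
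For $0<\beta<1/2$, put $(\beta_1,\dots,\beta_4)=(2-3\beta,\beta,\beta,\beta)$ and $v_i=\sqrt{\beta_i}$. Since $\|v\|^2=2$, the matrix $B=I-vv^\T$ is orthogonal. Expanding over the set $S$ of rows taken from $vv^\T$ gives
\[
\Per B=\sum_{S\subseteq[4]}(-1)^{|S|}|S|!\prod_{l\in S}\beta_l=-1+12\beta-48\beta^2+96\beta^3-72\beta^4.
\]
This polynomial equals $-1$ at $0$ and $1/2$ at $1/2$. Let $\beta$ be a root in between. Then $z=2\beta$ is a root of $9z^4-24z^3+24z^2-12z+2$, which is irreducible over $\mathbb Q$ by Eisenstein's criterion at $2$. So $\beta$ is a simple root, and it is not a root of any nonzero rational polynomial of degree at most $3$.

The same expansion, with $r!=\int_0^\infty t^re^{-t}dt$, gives for $i\ne j$
\[
C_{ii}=\int_0^\infty e^{-t}\prod_{l\ne i}(1-\beta_lt)\,dt,\qquad
C_{ij}=-v_iv_j\int_0^\infty te^{-t}\prod_{l\ne i,j}(1-\beta_lt)\,dt.
\]
We have $M=C-(Cv)v^\T$, and $M_{ii}=0$ gives $(Cv)_i=C_{ii}/v_i$. Therefore
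\[
M_{ij}=-\frac{v_j}{v_i}\int_0^\infty e^{-t}\bigl(1+(\beta_i-\beta_j)t\bigr)\prod_{l\ne i,j}(1-\beta_lt)\,dt.
\]
In the three cases $i=1$, $j=1$ and $i,j\ge2$, the integral equals respectively
\[
3-14\beta+30\beta^2-24\beta^3,\qquad-1+10\beta-26\beta^2+24\beta^3,\qquad-1+6\beta-6\beta^2.
\]
None of these vanishes. With $\mathbf 1\in\R^3$ the all-ones vector, we thus have
\[
M=\begin{pmatrix}0&\mu_1\mathbf 1^\T\\ \mu_2\mathbf 1&\mu_3(\mathbf 1\mathbf 1^\T-I)\end{pmatrix},\qquad\mu_1\mu_2\mu_3\ne0.
\]
A kernel vector $(x,y)$ satisfies $\mathbf 1^\T y=0$ and $\mu_3y=\mu_2x\mathbf 1$, so it is zero. Hence $M$ is invertible. It is not antisymmetric, because $\mu_3\ne0$. Finally, as $\beta$ varies, $B$ traces a smooth curve of orthogonal matrices, along which the permanent has nonzero derivative at our simple root. By \eqref{eq:derivative}, $M$ is not symmetric.

\paragraph{From $k$ to $k+1$.}
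Let $B$ be good, and write $C=C(B)$ and $M=M(B)$. Choose an antisymmetric $Y$ for which \eqref{eq:derivative} equals $1$. Since $M$ is not antisymmetric, there is a real unit vector $u$ with $\tau=u^\T Mu\ne0$. Consider the orthogonal matrix
\[
B'=\begin{pmatrix}I-(1-\cos\theta)uu^\T&-u\sin\theta\\ u^\T\sin\theta&\cos\theta\end{pmatrix}
\begin{pmatrix}e^{tY}B&0\\0&1\end{pmatrix}
=\begin{pmatrix}\widetilde B&x\\ y^\T&\cos\theta\end{pmatrix},
\]
where $x=-u\sin\theta$ and $y=(e^{tY}B)^\T u\sin\theta$. Expansion along the last row and column gives
\begin{equation}\label{eq:border}
\Per B'=\cos\theta\,\Per\widetilde B+x^\T C(\widetilde B)\,y.
\end{equation}
At $(\theta,t)=(0,0)$ this vanishes, and its $t$-derivative is $1$. By the implicit function theorem there is a continuous $t(\theta)$ with $t(0)=0$ along which $\Per B'=0$. On this curve, \eqref{eq:border} yields $\Per\widetilde B=\theta^2(\tau+o(1))$ as $\theta\to0$. The last column of $C(B')$ consists of $C(\widetilde B)y$ and $\Per\widetilde B$, and its last row begins with $x^\T C(\widetilde B)$. Hence
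\[
C(B')=\begin{pmatrix}C+o(1)&\theta\,(Mu+o(1))\\ -\theta\,(u^\T C+o(1))&\theta^2(\tau+o(1))\end{pmatrix}.
\]
The upper left block is invertible for small $\theta$, and its Schur complement is
\[
\theta^2\bigl(\tau+u^\T CC^{-1}Mu+o(1)\bigr)=\theta^2(2\tau+o(1)).
\]
So $C(B')$ is invertible for small $\theta\ne0$. Moreover $M(B')\to M\oplus0$, so $M(B')$ is neither symmetric nor antisymmetric for small $\theta$. Thus $B'$ is good, which completes the induction. \qed

\end{document}
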